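# Sharp Communication Complexity of SCAFFLSA, and Acceleration in Federated Linear Stochastic Approximation and TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case convergence rate of SCAFFLSA, the control-variate method of Mangold et al. [1] for federated linear stochastic approximation (LSA) with heterogeneous agents. With $\kappa$ the condition number and $\epsilon$ the accuracy, their guarantee requires at least of order $\kappa^2\log(1/\epsilon)$ communication rounds. For the same algorithm and assumptions, we prove that $O(\kappa^{4/3}\log(1/\epsilon))$ rounds suffice. The linear speed-up in the number of agents is kept, and the dimension factor in the variance is removed. We also prove that, with three or more agents, no choice of step size and number of local updates improves the exponent $4/3$. To pass this barrier we propose DRLSA, which needs between $\sqrt\kappa\log(1/\epsilon)$ and $\kappa\log(1/\epsilon)$ rounds, depending on a cocoercivity constant. After a final correction, its sample complexity asymptotically matches centralized Polyak–Ruppert averaging, including the constant. For federated TD learning, the two methods reduce the dependence of the communication on the horizon from $(1-\gamma)^{-2}$ to $(1-\gamma)^{-1}$ and $(1-\gamma)^{-1/2}$.

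## 1 Introduction

In federated LSA, $N$ agents solve the average of their linear systems from noisy local observations. Local updates save communication, but they pull each agent towards its own solution. Mangold et al. [1] correct this drift with control variates. They show that their method, SCAFFLSA, needs a number of rounds logarithmic in the accuracy, while the number of samples per agent decreases as $1/N$ (*linear speed-up*).

Their bound is quadratic in the condition number. For gradient methods, a linear dependence has since been obtained [6]. The matrices of LSA, however, need not be symmetric, and local trajectories may rotate much faster than they contract. We find the exact cost of this rotation. Our contributions are as follows.

- We extend the main theorem of [1] to a larger range of local updates, with a smaller variance term (Theorem 4.1). The factor in front of $\log(1/\epsilon)$ in the number of rounds becomes $(\ell L^2)^{1/3}/a\le\kappa^{4/3}$. Here $a$, $L$ and $\ell$ are the monotonicity, Lipschitz and cocoercivity constants of the mean matrices, and $\kappa=L/a$.
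- We prove a matching lower bound for SCAFFLSA, for every $(a,L,\ell)$ and every tuning (Theorem 4.3). Slightly beyond our range of local updates, the method can diverge without any noise.
- We give a method, DRLSA, that has linear speed-up and replaces this factor by $\sqrt{\ell/a}\le\kappa$ (Theorem 5.1). We specialize both upper bounds to TD learning.

Table 1 summarizes the results. Section 2 reviews earlier work and Section 3 fixes the setting. Sections 4 and 5 treat the two algorithms. All proofs are in the appendices.

**Table 1.** Cost of reaching mean squared error (MSE) $\epsilon^2$ for small $\epsilon$, up to constants. The symbols are defined in Section 3. They satisfy $L\le S$ and $a^2\mathcal V\le\sigma^2\le d\max_c\|\Sigma^c_\omega\|$.

| Algorithm | Rounds divided by $\log\frac1\epsilon$ | Worst case over $\ell$ | Samples per agent |
|---|---|---|---|
| SCAFFLSA [1] | $S^2/a^2$ | $\ge\kappa^2$ | $\frac{d\max_c\Vert\Sigma^c_\omega\Vert}{Na^2\epsilon^2}\log\frac1\epsilon$ |
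| SCAFFLSA (Cor. 4.2, tight by Thm. 4.3) | $(\ell L^2)^{1/3}/a$ | $\kappa^{4/3}$ | $\frac{\sigma^2}{Na^2\epsilon^2}\log\frac1\epsilon$ |
| DRLSA (Cor. 5.2) | $\sqrt{\ell/a}$ | $\kappa$ | $\frac{\sigma^2}{Na^2\epsilon^2}\log\frac1\epsilon$ |
| DRLSA with correction (Cor. 5.3) | $\sqrt{\ell/a}$ | $\kappa$ | $\frac{\mathcal V}{N\epsilon^2}$ |

**Notations.** We write $\mathbb E_c[u^c]=N^{-1}\sum_c u^c$. We equip $(\mathbb R^d)^N$ with the inner product $\langle u,v\rangle=\mathbb E_c\langle u^c,v^c\rangle$, and identify $x\in\mathbb R^d$ with $(x,\dots,x)$. Then $Pu=\mathbb E_c[u^c]$ and $Q=I-P$ are orthogonal projections. Matrix norms are operator norms.

## 2 Related Work

**Federated learning.** Control variates for local training come from Scaffold [2]. With randomly timed communication they reach $\sqrt\kappa\log(1/\epsilon)$ rounds in strongly convex minimization [3, 4], but these analyses give no linear speed-up. A speed-up is proved for ProxSkip in [5], and for Scaffold with $\kappa\log(1/\epsilon)$ rounds in [6]. Later studies of Scaffold treat quadratics [7], Hessian similarity [8] and long-run covariance [9]. All of them concern gradients, whose Jacobians are symmetric. As in [9], we obtain the factor $1/N$ by following the effect of one agent's noise.

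**Non-symmetric problems.** Under uniformly bounded variance, minibatch extragradient has linear speed-up with $\kappa\log(1/\epsilon)$ rounds [10]. Our lower bound shows that SCAFFLSA cannot match this in general. The extension of ProxSkip to variational inequalities [11] needs $\sqrt{\ell/a}\log(1/\epsilon)$ rounds with exact operators, but its stochastic bound has no linear speed-up. DRLSA obtains that round complexity together with the speed-up. The sharp rates of [12] assume that all agents query the same oracle.

DRLSA is built from known ideas: Douglas–Rachford splitting and its linear rate [14, 15], splitting with inexact local solvers [16, 17], and local subproblems recentered at the global residual [18]. The final correction is Le Cam's one-step estimator; recentering is used for a similar purpose in [20].

**Federated TD learning.** Heterogeneous federated TD learning is analyzed, up to a bias, in [21]. Work after [1] studies Markovian sampling [22], Gaussian approximation [23] and personalization [24]. We know of no improvement of the round complexity of SCAFFLSA for non-symmetric systems, and of no matching lower bound.

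## 3 Federated Linear Stochastic Approximation and TD Learning

### 3.1 Federated linear stochastic approximation

The agents seek the solution $\theta_\star$ of $\bar A\theta_\star=\bar b$, where $\bar A=\mathbb E_c[\bar A^c]$, $\bar b=\mathbb E_c[\bar b^c]$ and $N\ge2$. From an observation $Z$, agent $c$ forms estimates $A^c(Z)$ and $b^c(Z)$.

**A1.** All observations are independent, and those of each agent are identically distributed. The estimates $A^c(Z)$ and $b^c(Z)$ are square integrable, with means $\bar A^c$ and $\bar b^c$.

Let $\tilde A^c(Z)=A^c(Z)-\bar A^c$. The noise at the solution is $\omega^c(Z)=\tilde A^c(Z)\theta_\star-(b^c(Z)-\bar b^c)$, and $\Sigma^c_\omega$ is its covariance. We set
$$\sigma^2=\mathbb E_c[\operatorname{Tr}\Sigma^c_\omega],\qquad \mathcal V=\operatorname{Tr}\big(\bar A^{-1}\,\mathbb E_c[\Sigma^c_\omega]\,\bar A^{-\top}\big).$$

**A2.** There are constants $0<a\le L\le\ell\le M$ and $S\ge L$, with $\ell\le L^2/a$, such that for all $c$ and $u\in\mathbb R^d$,
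$$\langle u,\bar A^cu\rangle\ge a\|u\|^2,\qquad \|\bar A^cu\|^2\le\min\{L^2\|u\|^2,\ \ell\langle u,\bar A^cu\rangle\},$$
$$\mathbb E\|A^c(Z)u\|^2\le\min\{S^2\|u\|^2,\ M\langle u,\bar A^cu\rangle\}.$$

A2 follows from the stability assumption of [1]. That assumption reads $\mathbb E^{1/2}\|(I-\eta A^c(Z))u\|^2\le(1-\eta a)\|u\|$ for $0<\eta<\eta_\infty$, where $\eta_\infty a\le1/2$. Expanding the square gives
$$\eta\,\mathbb E\|A^c(Z)u\|^2\le2\langle u,\bar A^cu\rangle-(2a-\eta a^2)\|u\|^2 .$$
Letting $\eta\to0$ and $\eta\to\eta_\infty$ shows that A2 holds with the same $a$ and with
$$L=\max_c\|\bar A^c\|,\quad S^2=L^2+\max_c\big\|\mathbb E[\tilde A^c(Z)^\top\tilde A^c(Z)]\big\|,\quad M=\min\Big\{\frac2{\eta_\infty},\frac{S^2}a\Big\},\quad \ell=\min\Big\{M,\frac{L^2}a\Big\}.\tag{1}$$
For symmetric $\bar A^c$ one may take $\ell=L$. The quantity that governs SCAFFLSA is
$$K=(\ell L^2)^{1/3},\qquad\text{which satisfies}\qquad L\le K\le\ell,\qquad \kappa\le K/a\le\kappa^{4/3}.$$

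### 3.2 Federated temporal difference learning

The agents evaluate a common policy in different Markov decision processes, with discount factor $\gamma\in(0,1)$ and shared features $\varphi$. A transition $Z=(s,r,s')$ gives
$$A^c(Z)=\varphi(s)(\varphi(s)-\gamma\varphi(s'))^\top,\qquad b^c(Z)=r\,\varphi(s).$$
We use the sampling and feature assumptions of [1].

**TD1.** Transitions are i.i.d. for each agent and independent across agents. The state $s$ follows the agent's invariant law $\mu^c$, and $r\in[0,1]$. Moreover, $\|\varphi(s)\|\le1$ and $\mathbb E_{\mu^c}[\varphi\varphi^\top]\succeq\nu I$ for some $\nu>0$.

**Claim 3.1.** *Under TD1, A1 and A2 hold with $a=(1-\gamma)\nu$ and $L=\ell=M=S=2$. Moreover, $\sigma\le1+2\|\theta_\star\|$.*

The proof is in Appendix D.

## 4 Sharp Analysis of the SCAFFLSA Algorithm

**Algorithm 1 (SCAFFLSA [1]).** Start from $\theta_0$ and $\xi^c_0=0$. For $t=0,\dots,T-1$:

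1. Each agent sets $\hat\theta^c_{t,0}=\theta_t$ and computes, for $h=1,\dots,H$,
$$\hat\theta^c_{t,h}=\hat\theta^c_{t,h-1}-\eta\big(A^c(Z^c_{t,h})\hat\theta^c_{t,h-1}-b^c(Z^c_{t,h})-\xi^c_t\big).$$
2. The server returns $\theta_{t+1}=\mathbb E_c[\hat\theta^c_{t,H}]$.
3. Each agent sets $\xi^c_{t+1}=\xi^c_t+(\theta_{t+1}-\hat\theta^c_{t,H})/(\eta H)$.

### 4.1 Stochastic expansion

Let $\tau=\eta H$, $G=\tau\operatorname{diag}(\bar A^1,\dots,\bar A^N)$ and $\xi^c_\star=\bar A^c\theta_\star-\bar b^c$. A *state* is a pair $(x,y)$ with $Qx=0$ and $Py=0$. The state of Algorithm 1 is
$$x_t=\theta_t-\theta_\star,\qquad y_t=\tau(\xi_t-\xi_\star).$$
Without noise, one round is the linear map $\mathcal T$ defined by
$$v_0=x,\qquad v_{h+1}=v_h-\tfrac1H(Gv_h-y),\qquad \mathcal T(x,y)=(Pv_H,\ y-Qv_H).\tag{2}$$
Start (2) from $(x_t,y_t)$ and put $n^c_t=\hat\theta^c_{t,H}-\theta_\star-v^c_H$. Then
$$(x_{t+1},y_{t+1})=\mathcal T(x_t,y_t)+Jn_t,\qquad\text{where } Jn=(Pn,-Qn).\tag{3}$$

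### 4.2 Convergence rate

**Theorem 4.1.** *Assume A1 and A2. Let $\eta\le1/(8M)$ and $\eta H\le1/(4K)$. Then, for all $T\ge0$,*
$$\mathbb E\|\theta_T-\theta_\star\|^2\le2\Big(1-\frac{\eta aH}2\Big)^T\psi_0+\frac{12\,\eta\,\sigma^2}{Na},$$
*where $\psi_0=\|\theta_0-\theta_\star\|^2+\eta^2H^2\,\mathbb E_c\|\xi^c_\star\|^2$.*

Theorem 5.1 of [1], in the explicit form of their Appendix C, has the same first term. Its second term is $36\,\eta\, d\max_c\|\Sigma^c_\omega\|/(Na)$, and it requires $\eta H\le a/(240S^2)$. (We read their matrix noise covariance as $\mathbb E[\tilde A^\top\tilde A]$, the form used in their proofs.) With the constants (1) we have $K\le M\le S^2/a$, so their condition implies both of ours. Theorem 4.1 therefore contains their result.

**Corollary 4.2.** *Assume A1 and A2, and let $0<\epsilon^2\le\psi_0$. Set $\eta=\min\{\frac1{8M},\frac{Na\epsilon^2}{24\sigma^2}\}$ and $H=\lfloor\frac1{4\eta K}\rfloor$. Then $\mathbb E\|\theta_T-\theta_\star\|^2\le\epsilon^2$ with*
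$$T=\Big\lceil\frac{16\,(\ell L^2)^{1/3}}{a}\log\frac{4\psi_0}{\epsilon^2}\Big\rceil,\qquad TH=O\Big(\Big(\frac Ma+\frac{\sigma^2}{Na^2\epsilon^2}\Big)\log\frac{4\psi_0}{\epsilon^2}\Big).$$

Both statements are proved in Appendix A. The analysis of [1] uses the Lyapunov function $\|x\|^2+\|y\|^2$. We use instead
$$V(x,y)=\|x\|^2+\alpha\|y\|^2-\beta\|QGx\|^2,\qquad\alpha=\frac{H-1}{2H},\quad\beta=\frac{H^2-1}{12H^2}.\tag{4}$$
The weights $\alpha$ and $\beta$ are the first two coefficients of a discrete Euler–Maclaurin formula for the mean of the local trajectory.

The intuition is as follows. A direction that rotates by an angle $s\le\tau L$ per round is damped by at least $s^2/(\tau\ell)$. The weights in (4) cancel the coupling errors of orders $s^2$ and $s^3$. The damping dominates the remaining error, of order $s^4$, as long as $\tau^3\ell L^2$ is small.

### 4.3 A matching lower bound

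The fourth-order error does occur, and it can make the method diverge.

**Theorem 4.3.** *There are absolute constants $c_1,C_1,C_2>0$ with the following property. Let $N\ge3$ and $0<a\le L\le\ell\le L^2/a$. For every $\eta>0$ and $H\ge1$, there are a noiseless problem in dimension $2$ satisfying A2 with $M=\ell$ and $S=L$, and a point $\theta_0\ne\theta_\star$, such that Algorithm 1 satisfies*
$$\|\theta_t-\theta_\star\|=\varrho^t\,\|\theta_0-\theta_\star\|\quad\text{for all }t,\qquad\text{with}\quad \varrho\ge1-C_2\frac aK .$$
*If $C_1/K\le\eta H\le c_1/a$, the problem can be chosen so that $\varrho>1$.*

The proof is in Appendix B. Together, Theorems 4.1 and 4.3 show that the best worst-case contraction factor of SCAFFLSA is $1-\Theta(a/K)$ per round. When only $a$ and $L$ are prescribed, that is when $\ell=L^2/a$, it is $1-\Theta(\kappa^{-4/3})$.

## 5 DRLSA: Federated LSA with Accelerated Communication

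### 5.1 Splitting with a shared residual

Theorem 4.3 shows that a better rate requires a different algorithm. DRLSA makes two changes. Its local updates are attracted to the current global iterate, which damps rotation. Its estimates of the residual $\bar A\theta_t-\bar b$ are averaged by the server before any agent uses them, which gives the linear speed-up.

In this section and in Appendix C, the parameters are
$$k=\sqrt{\ell/a},\qquad\tau=\frac1{\sqrt{a\ell}},\qquad\eta=\frac1{16\tau S^2},\qquad H=\big\lceil16\tau^2S^2\log(32k)\big\rceil .\tag{5}$$

**Algorithm 2 (DRLSA).** Choose a batch size $B$. Start from $\theta_0$ and $\chi^c_0=0$. Every step uses fresh observations. For $t=0,\dots,T-1$:

1. Agent $c$ computes the average $\hat r^c_t$ of $A^c(Z)\theta_t-b^c(Z)$ over $B$ observations. The server returns $\bar r_t=\mathbb E_c[\hat r^c_t-\chi^c_t]$, and the agent sets $r^c_t=\chi^c_t+\bar r_t$.
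2. Agent $c$ sets $\Delta^c_{t,0}=0$ and computes, for $h=1,\dots,H$,
$$\Delta^c_{t,h}=\Delta^c_{t,h-1}-\eta\big((A^c(Z^c_{t,h})+\tau^{-1}I)\Delta^c_{t,h-1}+r^c_t\big).$$
The server returns $\bar\Delta_t=\mathbb E_c[\Delta^c_{t,H}]$, and $\theta_{t+1}=\theta_t+\bar\Delta_t$.
3. With $\hat A^c_t$ the average of $A^c(Z)$ over $H$ observations, agent $c$ sets
$$\chi^c_{t+1}=r^c_t+\hat A^c_t\bar\Delta_t+(\Delta^c_{t,H}-\bar\Delta_t)/\tau .$$

An iteration uses two rounds, each with one vector per agent in each direction, and $B+2H$ observations per agent. Only matrix–vector products are needed.

**Theorem 5.1.** *Assume A1 and A2, and let $B\ge32S^2/(Nka^2)$. Then Algorithm 2 satisfies*
$$\mathbb E\|\theta_T-\theta_\star\|^2\le2k^2\Big(1-\frac1{8k}\Big)^T\|\theta_0-\theta_\star\|^2+\frac{32\,\sigma^2}{Na^2kB}.$$

**Corollary 5.2.** *Assume A1 and A2. Let $0<\epsilon\le\|\theta_0-\theta_\star\|$ and $\Lambda=\log(4k^2\|\theta_0-\theta_\star\|^2/\epsilon^2)$. Set $B=\lceil\frac{32}{Nka^2}\max\{S^2,2\sigma^2/\epsilon^2\}\rceil$ and $T=\lceil8k\Lambda\rceil$. Then Algorithm 2 reaches MSE $\epsilon^2$ in $O(\sqrt{\ell/a}\,\Lambda)$ rounds, and the number of samples per agent is*
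$$O\Big(\Big(\frac{\sigma^2}{Na^2\epsilon^2}+\frac{S^2}{a^2}\Big(\frac1N+\frac{\log(32k)}k\Big)\Big)\Lambda\Big).$$

**Corollary 5.3.** *Fix a problem satisfying A1 and A2 with $\mathcal V>0$, and let $\epsilon\to0$. Two runs of Algorithm 2, separated by one residual estimate, reach MSE $\epsilon^2$ with*
$$O\Big(\sqrt{\ell/a}\,\log\frac1\epsilon\Big)\ \text{rounds}\qquad\text{and}\qquad(1+o(1))\,\frac{\mathcal V}{N\epsilon^2}\ \text{samples per agent.}$$

These statements are proved in Appendix C. The sample size in Corollary 5.3 is the one given by the asymptotic covariance of Polyak–Ruppert averaging [19] when the agents communicate after every observation.

At the two ends of the range of $\ell$, the number of rounds has the order of the known lower bounds for span-type methods in high dimension. These are $\sqrt\kappa\log(1/\epsilon)$ for quadratic minimization [13] and $\kappa\log(1/\epsilon)$ for quadratic saddle points [10].

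### 5.2 Application to federated TD(0)

Substituting Claim 3.1 into Corollaries 4.2 and 5.2 gives the following.

**Corollary 5.4.** *Assume TD1. As $\epsilon\to0$, Algorithms 1 and 2 reach MSE $\epsilon^2$ in, respectively,*
$$O\Big(\frac1{(1-\gamma)\nu}\log\frac1\epsilon\Big)\qquad\text{and}\qquad O\Big(\frac1{\sqrt{(1-\gamma)\nu}}\log\frac1\epsilon\Big)$$
*rounds. Both use $O\big(\frac{1+\|\theta_\star\|^2}{N(1-\gamma)^2\nu^2\epsilon^2}\log\frac1\epsilon\big)$ samples per agent.*

The corresponding bound in [1] is $O\big((1-\gamma)^{-2}\nu^{-2}\log(1/\epsilon)\big)$ rounds.

## 6 Conclusion

In the worst case, SCAFFLSA needs of order $(\ell L^2)^{1/3}/a$ rounds per digit of accuracy, and it attains this rate with linear speed-up. DRLSA lowers the cost to $\sqrt{\ell/a}$ and keeps the speed-up. Like the SCAFFLSA theorem of [1], our results assume independent observations and full participation. The lower bound concerns constant $\eta$ and $H$ and at least three agents, and its hard problem depends on the tuning.

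## Appendix A. Analysis of SCAFFLSA

The assumptions of Theorem 4.1 hold throughout this appendix. Let $\delta=\tau L$, $\rho=1-\tau a/2$ and $W=I-G/H$. The conditions on $\eta$ and $H$ give
$$\tau a\le\delta\le\tfrac14,\qquad\delta^2\tau\ell=(\tau K)^3\le\tfrac1{64},\qquad\eta\ell\le\eta M\le\tfrac18 .$$
By A2, we have $\|G\|\le\delta$, $\langle u,Gu\rangle\ge\tau a\|u\|^2$ and $\|Gu\|^2\le\tau\ell\langle u,Gu\rangle$. In particular,
$$\|Wu\|^2\le\|u\|^2-\tfrac1H\langle u,Gu\rangle.\tag{6}$$
The weights in (4) satisfy $\alpha\le\frac12$ and $\beta\le\min\{\frac\alpha4,\frac1{12}\}$. Hence
$$\tfrac{191}{192}\|x\|^2\le V(x,y)\le\|x\|^2+\|y\|^2.\tag{7}$$

### A.1 Technical lemmas

**Lemma A.1 (One noiseless round).** *For a state $(x,y)$ with trajectory (2), let $D=\frac1H\sum_{h=0}^{H-1}\langle v_h,Gv_h\rangle$. Then*
$$V(\mathcal T(x,y))\le\rho\,V(x,y)-\tfrac34D .$$

*Proof.* Sums over $h$ and $j$ run from $0$ to $H-1$. Define
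$$r_h=Gv_h-y,\qquad g=\tfrac1H\sum_hr_h,\qquad p=Pg,\qquad q=Qg,\qquad\bar v=\tfrac1H\sum_hv_h,\qquad m=\|G\bar v\|.$$
Then $v_H=x-g$, and $\mathcal T(x,y)=(x^+,y^+)$ with $x^+=x-p$ and $y^+=y+q$.

**Preliminary bounds.** The decomposition $G\bar v=g+y=p+y^+$ is orthogonal. Therefore
$$\|p\|\le m,\qquad\|g\|\le m+\|q\|,\qquad\|y\|\le m+\|q\|.\tag{8}$$
Convexity gives $\langle\bar v,G\bar v\rangle\le D$, so that
$$\tau a\|\bar v\|^2\le D,\qquad\delta^2m^2\le D/64.\tag{9}$$
Since $r_{h+1}=Wr_h$ and $\|W\|\le1$, we have $\|r_j-r_h\|\le\delta|j-h|\,\|r_0\|/H$. Averaging over $h$ gives $\|r_j-g\|\le\frac\delta2\|r_0\|$. The case $j=0$ shows that $\|r_0\|\le2\|g\|$, and thus
$$\|r_j-g\|\le\delta\|g\|\qquad\text{for all }j.\tag{10}$$

**Mean of the trajectory.** From $v_h=x-\frac1H\sum_{j<h}r_j$ we obtain
$$\bar v=x-\alpha g+\frac1{H^2}\sum_h\Big(h-\frac{H-1}2\Big)r_h .$$
Substitute $r_h=r_0-\frac1H\sum_{j<h}Gr_j$. The coefficient of $r_0$ vanishes, and $\sum_{h>j}(h-\frac{H-1}2)=\frac12(j+1)(H-1-j)$. The nonnegative weights $(j+1)(H-1-j)/(2H^3)$ sum to $\beta$. So there is a convex combination $\hat r$ of the $r_j$ such that
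$$\bar v=x-\alpha g-\beta G\hat r,\qquad\|\hat r-g\|\le\delta\|g\|.\tag{11}$$

**Energy along the trajectory.** Expanding $\|v_{h+1}\|^2$ and summing over $h$ gives
$$\|x^+\|^2+\|q\|^2=\|v_H\|^2=\|x\|^2-2D+2\langle\bar v,y\rangle+\frac1{H^2}\sum_h\|r_h\|^2 .$$
Since $\langle G\bar v,y\rangle=\langle y^+,y\rangle$, we have
$$\tfrac1H\sum_h\|r_h\|^2=\tfrac1H\sum_h\|Gv_h\|^2+\|q\|^2-\|y^+\|^2\le\tau\ell D+\|q\|^2 .$$
Since $y$ is orthogonal to $x$ and $p$, (11) gives
$$2\langle\bar v,y\rangle=\alpha\big(\|y\|^2+\|q\|^2-\|y^+\|^2\big)-2\beta\langle G\hat r,y\rangle .$$
Combining the last three displays with $1-\alpha-1/H=\alpha$ yields
$$\|x^+\|^2+\alpha\|y^+\|^2\le\|x\|^2+\alpha\|y\|^2-(2-\eta\ell)D-\alpha\|q\|^2-2\beta\langle G\hat r,y\rangle.\tag{12}$$

**The last term of (12).** Using $y=QGx-Qr_0$, we write
$$\langle G\hat r,y\rangle=\langle QGp,QGx\rangle-\langle Gp,Qr_0\rangle+\langle G(\hat r-p),y\rangle .$$
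Since $x^+=x-p$, the first term satisfies $-2\langle QGp,QGx\rangle\le\|QGx^+\|^2-\|QGx\|^2$.

By (8), (10) and (11), both $\|Qr_0\|$ and $\|\hat r-p\|$ are at most $\|q\|+\delta\|g\|\le\frac54\|q\|+\delta m$. Also $\delta(\|p\|+\|y\|)\le2\delta m+\frac14\|q\|$. The absolute values of the other two terms therefore sum to at most
$$\tfrac5{16}\|q\|^2+\tfrac{11}4\delta m\|q\|+2\delta^2m^2\le\|q\|^2+5\delta^2m^2 .$$
After multiplication by $2\beta$, this is at most $\frac\alpha2\|q\|^2+D/64$, by (9). Since $2-\eta\ell-\frac1{64}\ge\frac74$, (12) becomes
$$V(x^+,y^+)\le V(x,y)-\tfrac74D-\tfrac\alpha2\|q\|^2.\tag{13}$$

**Contraction.** We have $m\le\|\bar v\|/4$ and $\beta\|G\hat r\|\le\frac\alpha{12}\|g\|$. By (8) and (11),
$$\|x\|\le\|\bar v\|+\tfrac{13}{12}\alpha(m+\|q\|)\le\tfrac87\|\bar v\|+\tfrac{13}{12}\alpha\|q\| .$$
The inequality $(s+t)^2\le\frac43s^2+4t^2$ then gives $\|x\|^2\le\frac74\|\bar v\|^2+\frac52\alpha\|q\|^2$. Moreover,
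$$\alpha\|y\|^2\le\alpha\big(3m^2+\tfrac32\|q\|^2\big)\le\tfrac14\|\bar v\|^2+\tfrac32\alpha\|q\|^2 .$$
Hence $V(x,y)\le2\|\bar v\|^2+4\alpha\|q\|^2$. By (9) and $\tau a\le\frac14$, we get $\frac{\tau a}2V(x,y)\le D+\frac\alpha2\|q\|^2$. Inserting this into (13) proves the lemma. ∎

**Lemma A.2 (Response to a perturbation).** *For $n\in(\mathbb R^d)^N$, let $|n|_1=\mathbb E_c\|n^c\|$, and let $R_tn$ be the first component of $\mathcal T^tJn$. Then $\|R_tn\|^2\le2\rho^t|n|_1^2$.*

*Proof.* Let $C=\frac1H\sum_{h<H}W^h$ and $E=(I-C)Q$. The matrix $I-C$ is block diagonal, and its blocks have norm at most $\delta/2\le1/8$. Since $|Qn|_1\le2|n|_1$, we get $|En|_1\le|n|_1/4$.

Started from $(0,y)$, recursion (2) gives $v_H=Cy$. Hence $\mathcal T(0,-Qn)=JEn$. Splitting $Jn=(Pn,0)+(0,-Qn)$ and arguing by induction, we find
$$\mathcal T^tJn=\sum_{j=0}^t\mathcal T^{t-j}(PE^jn,0)+(0,-QE^tn).$$
We apply Lemma A.1 and (7) to each summand. Using $\|PE^jn\|\le4^{-j}|n|_1$ and $\sqrt\rho\ge7/8$,
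$$\|R_tn\|\le\sqrt{\tfrac{192}{191}}\;\rho^{t/2}\,|n|_1\sum_{j\ge0}(2/7)^j\le\sqrt2\,\rho^{t/2}|n|_1 .\qquad∎$$

**Lemma A.3 (Local noise).** *Let $\mathbb E_t$ denote expectation given the observations made before round $t$. Under $\mathbb E_t$, the vectors $n^1_t,\dots,n^N_t$ are centered and independent. Moreover,*
$$\sum_{t=0}^{T-1}\rho^{T-1-t}\,\mathbb E\|n_t\|^2\le\tfrac12\rho^T\psi_0+\frac{6\eta\sigma^2}a .$$

*Proof.* Let $v_h$ and $D_t$ be the quantities of Lemma A.1 for the state $(x_t,y_t)$. Put $e^c_h=\hat\theta^c_{t,h}-\theta_\star-v^c_h$. Then $e_0=0$, $e_H=n_t$, and
$$e_{h+1}=We_h-\eta\zeta_{h+1},\qquad\zeta^c_{h+1}=\tilde A^c(Z^c_{t,h+1})(v^c_h+e^c_h)+\omega^c(Z^c_{t,h+1}).$$
The $\zeta_h$ are martingale differences. Given the past, $e^c_h$ depends only on the observations of agent $c$. This proves the first assertion.

By A2, $\eta M\le\frac18$ and $\mathbb E_te_h=0$,
$$\eta^2\,\mathbb E_t\|\zeta_{h+1}\|^2\le\frac1{4H}\big(\langle v_h,Gv_h\rangle+\mathbb E_t\langle e_h,Ge_h\rangle\big)+2\eta^2\sigma^2 .$$
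Together with (6), this gives
$$\mathbb E_t\|e_{h+1}\|^2\le\mathbb E_t\|e_h\|^2+\frac1{4H}\langle v_h,Gv_h\rangle+2\eta^2\sigma^2 .$$
Summing over $h$, we get $\mathbb E_t\|n_t\|^2\le\frac14D_t+2\eta\tau\sigma^2$.

Write $V_t=V(x_t,y_t)$. The function $V$ is a quadratic form, $n_t$ is centered, and $V(Jn)\le\|n\|^2$. So (3) and Lemma A.1 give
$$\mathbb E_tV_{t+1}\le\rho V_t-\tfrac34D_t+\mathbb E_t\|n_t\|^2\le\rho V_t-2\,\mathbb E_t\|n_t\|^2+6\eta\tau\sigma^2 .$$
We unroll this inequality and use $V_T\ge0$, $V_0\le\psi_0$ and $1-\rho=\tau a/2$. ∎

### A.2 Proof of Theorem 4.1 and Corollary 4.2

Let $n^{(c)}_t\in(\mathbb R^d)^N$ have $c$-th block $n^c_t$ and all other blocks zero. Then $\sum_c|n_t^{(c)}|_1^2=\|n_t\|^2/N$. By (3), $x_T$ is the first component of $\mathcal T^T(x_0,y_0)$ plus
$$\sum_{t<T}\sum_cR_{T-1-t}\,n^{(c)}_t .$$
By Lemma A.3, the terms of this double sum are centered and pairwise uncorrelated. The three lemmas and (7) now give
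$$\mathbb E\|x_T\|^2\le\tfrac{192}{191}\rho^T\psi_0+\frac2N\sum_{t<T}\rho^{T-1-t}\,\mathbb E\|n_t\|^2\le\Big(\tfrac{192}{191}+\tfrac1N\Big)\rho^T\psi_0+\frac{12\eta\sigma^2}{Na}.$$
Since $N\ge2$, this proves the theorem.

In Corollary 4.2 we have $\eta K\le\eta M\le1/8$, so $\frac1{8K}\le\eta H\le\frac1{4K}$. Each term of the bound is then at most $\epsilon^2/2$, and $TH=O\big((a\eta)^{-1}\log(4\psi_0/\epsilon^2)\big)$. ∎

## Appendix B. Lower Bound for SCAFFLSA

We identify $\mathbb R^2$ with $\mathbb C$ and let $A^c(Z)$ be multiplication by a constant $\mu_c\in\mathbb C$. Then A2 holds, with $M=\ell$ and $S=L$, whenever all $\mu_c$ lie in the convex set
$$\mathcal K=\{\mu:\ \operatorname{Re}\mu\ge a,\ \ |\mu|\le L,\ \ |\mu|^2\le\ell\operatorname{Re}\mu\}.$$
Put $z_c=\tau\mu_c$ and
$$\phi(z)=\frac1H\sum_{h=0}^{H-1}(1-z/H)^h=\frac{1-(1-z/H)^H}z .$$
The map $\mathcal T$ is complex linear, and
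$$\mathcal T(x,y)=(x-Pg,\ y+Qg),\qquad g^c=\phi(z_c)(z_cx-y^c).\tag{14}$$

Call $\lambda$ *attainable* if, for some $\mu_1,\dots,\mu_N\in\mathcal K$, it is an eigenvalue of $\mathcal T$ with an eigenvector $(x,y)$ such that $x\ne0$. In that case, take $\bar b^c=y^c/\tau$ and $\theta_0=x$. Then $\theta_\star=0$, $(x_0,y_0)=(x,y)$, and $|\theta_t|=|\lambda|^t|\theta_0|$. It therefore suffices to find attainable eigenvalues of large modulus.

Let $N_1=\lfloor N/3\rfloor$ and $w=N_1/N\in[\frac15,\frac13]$.

**Lemma B.1 (Fourth-order instability).** *There are absolute constants $s_0\in(0,1)$ and $C_0$ with the following property. Let $0<s\le s_0$, $Hs^2\ge C_0$, and*
$$z_c=10^{-5}s^4+is\big(\mathbf 1\{c\le N_1\}-w-\tfrac1{30}\big).$$
*Then the map (14) has an eigenvector with $x=1$ whose eigenvalue satisfies $|\lambda|>1$.*

*Proof.* All $O(\cdot)$ terms are uniform in $N$ and $H$ for small $s$. Note that $|z_c|\le s$.

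The coefficient of $(-z)^j$ in $\phi$ is $\binom H{j+1}H^{-j-1}$. It differs from $\frac1{(j+1)!}$ by at most $\frac{j(j+1)}{2H\,(j+1)!}$. Hence $\phi(z)=(1-e^{-z})/z+O(|z|/H)$ for $|z|\le1$, and
$$\Phi_c:=1/\phi(z_c)=1+\frac{z_c}2+\frac{z_c^2}{12}+O\Big(s^4+\frac sH\Big).\tag{15}$$

**The eigenvalue.** For $|\zeta|\le2s$, define
$$y^c(\zeta)=\frac{z_c-\zeta\Phi_c}{1-\zeta\Phi_c},\qquad F(\zeta)=\mathbb E_c[y^c(\zeta)].$$
With $\bar z=\mathbb E_c[z_c]$, we have $F(\zeta)=\bar z-\zeta+O(s^2)$. By Rouché's theorem on the circle $|\zeta|=2s$, the function $F$ has a zero $\zeta$ in this disc, and $\zeta=\bar z+O(s^2)$. For this zero, $(1,y(\zeta))$ is a state, and (14) gives $g^c=\zeta(1-y^c)$. This state is thus an eigenvector with eigenvalue $\lambda=1-\zeta$.

Set $\varsigma=\zeta/(1-\zeta/2)$. Then $\lambda=(2-\varsigma)/(2+\varsigma)$, so it remains to show that $\operatorname{Re}\varsigma<0$.

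**Expansion.** Let $f_c=z_c-\zeta\Phi_c=O(s)$. We have
$$\frac{1-\zeta}{1-\zeta\Phi_c}=1+\frac\zeta{1-\zeta}(\Phi_c-1)+O(s^4).$$
The equation $(1-\zeta)F(\zeta)=0$ therefore reads
$$\mathbb E_c[f_c]+\frac\zeta{1-\zeta}\,\mathbb E_c[f_c(\Phi_c-1)]=O(s^5).\tag{16}$$
In particular, $\mathbb E_c[f_c]=O(s^3)$. So we may center $f_c$ in the second average, at a cost $O(s^4)$. With $m_j=\mathbb E_c[(z_c-\bar z)^j]$, (15) gives
$$\mathbb E_c[f_c]=\Big(1-\frac\zeta2\Big)\bar z-\zeta\Big(1+\frac{\bar z^2+m_2}{12}\Big)+O\Big(s^5+\frac{s^2}H\Big),$$
$$\mathbb E_c[f_c(\Phi_c-1)]=\Big(1-\frac\zeta2\Big)\Big(\frac{m_2}2+\frac{m_3+2\bar zm_2}{12}\Big)+O\Big(s^4+\frac{s^2}H\Big).$$
Insert these into (16), divide by $1-\zeta/2$, and use $\frac\zeta{1-\zeta}=\varsigma\,(1+\bar z/2+O(s^2))$. This yields
$$\bar z=\varsigma\Big(1+\frac{\bar z^2-5m_2}{12}-\frac{m_3+5\bar zm_2}{12}\Big)+O\Big(s^5+\frac{s^2}H\Big).$$
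Solving for $\varsigma$,
$$\varsigma=\bar z-\frac{\bar z(\bar z^2-5m_2)}{12}+\frac{\bar z(m_3+5\bar zm_2)}{12}+O\Big(s^5+\frac{s^2}H\Big).$$

**Sign of the real part.** For our choice of $z_c$,
$$\bar z=10^{-5}s^4-\frac{is}{30},\qquad m_2=-w(1-w)s^2,\qquad m_3=-i\,w(1-w)(1-2w)s^3 .$$
The second term in the expansion of $\varsigma$ has real part $O(s^6)$. Hence
$$\operatorname{Re}\varsigma=\Big(10^{-5}-\frac{w(1-w)(\frac56-2w)}{360}\Big)s^4+O\Big(s^5+\frac{s^2}H\Big).$$
The fraction in the first bracket is at least $1/13500>7\cdot10^{-5}$. Thus $\operatorname{Re}\varsigma<0$ when $s_0$ is small enough and $C_0$ is large enough. ∎

**Proof of Theorem 4.3.** Set
$$C_1=s_0^{-2}\max\{10^5,2C_0\},\qquad c_1=10^{-5}s_0^4,\qquad C_2=(8\pi/c_1)^{4/3}.$$
If all $\mu_c$ equal some $\mu\in\mathcal K$, the state $(1,0)$ is an eigenvector. So $(1-\eta\mu)^H$ is attainable for every $\mu\in\mathcal K$.

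**Case 1: $\eta\ell>2$.** Take $\mu$ with $|\mu|=L$ and $\operatorname{Re}\mu=L^2/\ell$. It lies in $\mathcal K$, and $|1-\eta\mu|^2=1+\eta L^2(\eta-2/\ell)>1$.

In the remaining cases $\eta\ell\le2$. Thus $H\ge\tau\ell/2$, and $|1-\eta\mu|\le1$ on $\mathcal K$.

**Case 2: $\tau<C_1/K$.** Take $\mu=a$. Then $|1-\eta a|^H\ge1-\tau a\ge1-C_1a/K$. Enlarging $C_2$ if necessary so that $C_2\ge C_1$ settles this case.

**Case 3: $C_1/K\le\tau\le c_1/a$.** Let $s=\min\{s_0,\tau L\}$. Then
$$\tau\ell s^2=\min\{s_0^2\tau\ell,\ (\tau K)^3\}\ge s_0^2C_1=\max\{10^5,2C_0\}.$$
Hence $Hs^2\ge C_0$, and Lemma B.1 applies. We check that its points satisfy $z_c/\tau\in\mathcal K$.

First, $|z_c|\le s\le\tau L$ and $|z_c|^2\le s^2\le\tau\ell\operatorname{Re}z_c$. If $s=s_0$, then $\tau a\le c_1=\operatorname{Re}z_c$. If $s=\tau L$, then $\tau a\le\tau L^2/\ell=s^2/(\tau\ell)\le\operatorname{Re}z_c$. So an eigenvalue of modulus larger than $1$ is attainable.

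**Case 4: $\tau\ge C_1/K$ and $\tau>c_1/a$.** If $\kappa<8\pi/c_1$, then $K/a\le\kappa^{4/3}\le C_2$, and any attainable eigenvalue will do. Assume $\kappa\ge8\pi/c_1$. We first find $\mu\in\mathcal K$ such that
$$\operatorname{Re}\phi(\tau\mu)\le\frac8{\tau\ell}<\frac{8a}{c_1K}.\tag{17}$$

If $\ell\le4L$, take $\mu=L$ and use $|\phi(\tau L)|\le2/(\tau L)$.

If $\ell>4L$, consider $\mu=L^2/\ell+i\upsilon$ for $\upsilon\in[L/2,3L/4]$. These points lie in $\mathcal K$ and satisfy $0<\operatorname{Re}(1/\mu)\le4/\ell$. The number $1-\eta\mu$ has real part in $[7/8,1]$ and imaginary part in $[-3/8,0]$. Its argument therefore decreases at rate at least $\eta/2$ as $\upsilon$ increases. Along the segment, the argument of $(1-\eta\mu)^H$ changes by at least $\tau L/8\ge\pi$. So this power is real for some $\upsilon$, and then $\operatorname{Re}\phi(\tau\mu)\le2\operatorname{Re}(1/\mu)/\tau$. This proves (17).

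Now give the value $\mu'\in\mathcal K$ to the first $N_1$ agents and the value $\mu$ to the others. The states with $y$ constant on each group form an invariant complex plane. When $\mu'=\mu$, the restriction of $\mathcal T$ to this plane has the eigenvalue $1-\phi(\tau\mu)$. By (17) and continuity, the restriction has an eigenvalue of modulus larger than $1-8a/(c_1K)$ for all $\mu'$ near $\mu$.

Since $H\ge C_1/2\ge2$, the polynomial $\phi$ is not constant. Since $\mathcal K$ is convex and contains $[a,L]$, we can choose such a $\mu'\in\mathcal K$ with $\phi(\tau\mu')\ne\phi(\tau\mu)$. The image of a nonzero state $(0,y)$ of the plane then has first component $w(\phi(\tau\mu')-\phi(\tau\mu))y^1\ne0$. Hence every eigenvector in the plane has $x\neq0$, and the eigenvalue is attainable. As $C_2\ge8/c_1$, the proof is complete. ∎

## Appendix C. Analysis of DRLSA

We use the parameters (5). Let $A=\operatorname{diag}(\bar A^1,\dots,\bar A^N)$ and $G=\tau A$, and note that $\tau a=1/k$ and $\tau\ell=k$. Define
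$$x_t=\theta_t-\theta_\star,\qquad y_t=Q(Gx_t-\tau\chi_t),\qquad u_t=x_t-y_t,$$
so that $\|u_t\|^2=\|x_t\|^2+\|y_t\|^2$. Let $\mathbb E_t$ denote expectation given the observations made before iteration $t$.

### C.1 Proof of Theorem 5.1 and Corollary 5.2

**Decomposition of the update.** Write $P\hat r_t=\bar Ax_t+\bar n_t$. The vector $\bar n_t$ is an average of $NB$ conditionally independent, centered terms $\tilde A^c(Z)x_t+\omega^c(Z)$. Hence
$$\mathsf n_t:=\tau^2\,\mathbb E_t\|\bar n_t\|^2\le\frac{2\tau^2(S^2\|x_t\|^2+\sigma^2)}{NB}.\tag{18}$$
Since $r_t=Q\chi_t+P\hat r_t$, we have $\tau r_t=Gx_t-y_t+\tau\bar n_t$.

Let $\Delta=(\Delta^c_{t,H})_c$ and $\hat A=\operatorname{diag}(\hat A^1_t,\dots,\hat A^N_t)$. Steps 2 and 3 give $x_{t+1}=x_t+P\Delta$ and $y_{t+1}=y_t-Q\Delta-Q(\tau\hat A-G)P\Delta$. Thus
$$u_{t+1}=u_t+\Delta+Q(\tau\hat A-G)P\Delta.\tag{19}$$
The local updates approximate $\Delta^\ast=-(I+G)^{-1}\tau r_t$, whose conditional mean is $\Delta^0=-(I+G)^{-1}(Gx_t-y_t)$. As $\|(I+G)^{-1}\|\le1$, we have $\mathbb E_t\|\Delta^\ast-\Delta^0\|^2\le\mathsf n_t$.

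**The exact step.** This is the classical Douglas–Rachford estimate [14, 15]. The vector $v=x_t+\Delta^0$ satisfies $v+Gv=x_t+y_t$ and $Gv=y_t-\Delta^0$. Since $x_t\perp y_t$, the first identity gives
$$\|u_t\|^2=\|v+Gv\|^2\le(2k+2)\langle v,Gv\rangle\le4k\langle v,Gv\rangle .$$
The second gives $\langle v,Gv\rangle=-\langle u_t,\Delta^0\rangle-\|\Delta^0\|^2$. Therefore
$$\|u_t+\Delta^0\|^2=\|u_t\|^2-2\langle v,Gv\rangle-\|\Delta^0\|^2\le\Big(1-\frac1{2k}\Big)\|u_t\|^2-\|\Delta^0\|^2.\tag{20}$$

**Progress in local updates.** In this paragraph we also condition on $r_t$. Let $\vartheta=\eta/\tau=1/(16\tau^2S^2)$. Since $\tau^2S^2\ge L^2/(a\ell)\ge1$, we have $\vartheta\le1/16$. Also $\eta^2S^2=\vartheta/16$.

Put $U=(1-\vartheta)I-\eta A$, $e_h=\Delta_{t,h}-\Delta^\ast$ and $\tilde A_h=\operatorname{diag}(\tilde A^c(Z^c_{t,h}))_c$. Then
$$e_{h+1}=Ue_h-\eta\tilde A_{h+1}(e_h+\Delta^\ast).$$
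For a fixed vector $e$, A2 gives
$$\|Ue\|^2+2\eta^2\,\mathbb E\|\tilde A_{h+1}e\|^2\le\big((1-\vartheta)^2+2\eta^2S^2\big)\|e\|^2\le(1-\vartheta)\|e\|^2 .$$
Hence $\|U\|^2\le1-\vartheta$ and $\mathbb E\|e_{h+1}\|^2\le(1-\vartheta)\mathbb E\|e_h\|^2+\frac\vartheta8\|\Delta^\ast\|^2$. We have $e_0=-\Delta^\ast$ and $(1-\vartheta)^H\le1/(32k)$, so
$$\|U^H\|^2\le\frac1{32k},\quad\mathbb E\Delta=(I-U^H)\Delta^\ast,\quad\mathbb E\|\Delta-\Delta^\ast\|^2\le\tfrac5{32}\|\Delta^\ast\|^2,\quad\mathbb E\|\Delta\|^2\le2\|\Delta^\ast\|^2.\tag{21}$$

**Bounding the Lyapunov function.** By (19),
$$u_{t+1}=\big[u_t+(I-U^H)\Delta^0\big]+(I-U^H)(\Delta^\ast-\Delta^0)+\big[\Delta-(I-U^H)\Delta^\ast\big]+Q(\tau\hat A-G)P\Delta .$$
The last three terms are martingale increments for steps 1, 2 and 3 of the algorithm. The second moments of the four terms therefore add under $\mathbb E_t$. We bound them in turn.

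- By Young's inequality, (20) and (21), the first is at most
$$\Big(1+\frac1{4k}\Big)\|u_t+\Delta^0\|^2+\frac{1+4k}{32k}\|\Delta^0\|^2\le\Big(1-\frac1{4k}\Big)\|u_t\|^2-\frac34\|\Delta^0\|^2 .$$
- The second is at most $(1+32^{-1/2})^2\,\mathsf n_t\le\frac32\mathsf n_t$.
- By (21), the third is at most $\frac5{32}\mathbb E_t\|\Delta^\ast\|^2$.
- The fourth is at most $\frac{\tau^2S^2}H\mathbb E_t\|\Delta\|^2\le\frac1{24}\mathbb E_t\|\Delta^\ast\|^2$, because $H\ge48\tau^2S^2$.

Now $\frac5{32}+\frac1{24}\le\frac14$ and $\mathbb E_t\|\Delta^\ast\|^2\le\|\Delta^0\|^2+\mathsf n_t$. The condition on $B$ reads $NB\ge32k\tau^2S^2$. With (18), we obtain
$$\mathbb E_t\|u_{t+1}\|^2\le\Big(1-\frac1{4k}\Big)\|u_t\|^2+2\mathsf n_t\le\Big(1-\frac1{8k}\Big)\|u_t\|^2+\frac{4\tau^2\sigma^2}{NB}.$$
Finally, $\|u_0\|^2\le(1+\tau^2L^2)\|x_0\|^2\le2k^2\|x_0\|^2$ and $k\tau^2=1/(ka^2)$. Unrolling the recursion proves the theorem.

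The parameters of Corollary 5.2 make each term of the bound at most $\epsilon^2/2$, and the number of samples per agent is $T(B+2H)$. ∎

### C.2 Proof of Corollary 5.3

Let $\epsilon_1=\epsilon^{2/3}<1$. The procedure has three stages, each with fresh observations.

1. Run Algorithm 2 as in Corollary 5.2 to obtain $\theta'$ with $\mathbb E\|\theta'-\theta_\star\|^2\le\epsilon_1^2$.
2. Compute the average $\hat r$ of $A^c(Z)\theta'-b^c(Z)$ over $n$ observations of each agent. This takes one round.
3. Run Algorithm 2 from $0$ on the problem with the same $A^c(Z)$ and with $b^c(Z)\equiv\hat r$. Use $B=\lceil64S^2/(Nka^2\epsilon_1^2)\rceil$ and $T=\lceil8k\log(4k^2/\epsilon_1^2)\rceil$. Call the result $\hat w$, and output $\hat\theta=\theta'-\hat w$.

The problem of stage 3 has solution $w_\star=\bar A^{-1}\hat r$, and its noise level $\sigma^2$ is at most $S^2\|w_\star\|^2$. Theorem 5.1, applied conditionally on the first two stages, gives $\mathbb E\|\hat w-w_\star\|^2\le\epsilon_1^2\,\mathbb E\|w_\star\|^2$.

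Write $\hat r=\bar A(\theta'-\theta_\star)+\bar n$, so that $w_\star=\theta'-\theta_\star+\bar A^{-1}\bar n$. Split $\bar n$ into the average of the terms $\omega^c(Z)$ and the average of the terms $\tilde A^c(Z)(\theta'-\theta_\star)$. Since $\|\bar A^{-1}\|\le1/a$, Minkowski's inequality gives
$$e:=\mathbb E^{1/2}\|\bar A^{-1}\bar n\|^2\le\frac{\sqrt{\mathcal V}+S\epsilon_1/a}{\sqrt{Nn}}.$$
Therefore
$$\mathbb E^{1/2}\|\hat\theta-\theta_\star\|^2\le e+\epsilon_1(\epsilon_1+e)=(1+\epsilon_1)\,e+\epsilon^{4/3}.$$
This is at most $\epsilon$ for
$$n=\Big\lceil\frac{(1+\epsilon_1)^2(\sqrt{\mathcal V}+S\epsilon_1/a)^2}{N(\epsilon-\epsilon^{4/3})^2}\Big\rceil=(1+o(1))\frac{\mathcal V}{N\epsilon^2}.$$
Stages 1 and 3 use $O(k\log(1/\epsilon))$ rounds and $O(\epsilon^{-4/3}\log(1/\epsilon))=o(\epsilon^{-2})$ samples per agent. ∎

## Appendix D. TD Learning as a Federated LSA Problem

**Proof of Claim 3.1.** The computation is standard; see for instance [25]. Fix $u\in\mathbb R^d$ and let $f=\varphi^\top u$. Both $s$ and $s'$ have law $\mu^c$. By the Cauchy–Schwarz inequality,
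$$\langle u,\bar A^cu\rangle=\mathbb E[f(s)^2]-\gamma\,\mathbb E[f(s)f(s')]\ge(1-\gamma)\mathbb E[f(s)^2]\ge(1-\gamma)\nu\|u\|^2 .$$
Since $\|\varphi(s)\|\le1$,
$$\mathbb E\|A^c(Z)u\|^2\le\mathbb E\big[(f(s)-\gamma f(s'))^2\big]=2\langle u,\bar A^cu\rangle-(1-\gamma^2)\mathbb E[f(s)^2].$$
So we may take $M=2$, and $\ell=2$ by Jensen's inequality. The bound $\|A^c(Z)\|\le2$ allows $L=S=2$. Since $a\le1$, the ordering of the constants in A2 holds. Finally,
$$\operatorname{Tr}\Sigma^c_\omega\le\mathbb E\|A^c(Z)\theta_\star-b^c(Z)\|^2\le(1+2\|\theta_\star\|)^2 .\qquad∎$$
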